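# Sharp Bandwidth Conditions for the Fixed-Point Multi-Kernel Correntropy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Linear-in-parameter models can be trained under the maximum multi-kernel correntropy criterion (MMKCC) by a fixed-point algorithm. The existing guarantee gives linear convergence to a fixed point that is unique in a ball, provided the kernel bandwidth is large enough. In this paper we determine how much of that hypothesis is needed. The iterates converge from every initial vector at every bandwidth, and they converge linearly at all but finitely many bandwidths. For the unregularized problem we give a necessary and sufficient condition for the fixed point to be unique under every weighting of the samples. For a model with $L$ parameters, the condition involves only $L+1$ samples at a time. We also find an explicit critical bandwidth $\sigma_c$ above which each iteration shrinks the distance to the global maximizer by the factor $\sigma_c/\sigma$, from anywhere in the parameter space. Without regularization, $\sigma_c$ is, for each data set, the smallest threshold valid for all weights of the Gaussian terms.

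**Index Terms**—Correntropy, multi-kernel correntropy, fixed-point algorithm, kernel bandwidth, global convergence.

## I. INTRODUCTION

A basic question in robust learning is whether the training algorithm converges, and whether its limit depends on the initialization. Correntropy [1] suppresses outliers by scoring errors with a Gaussian kernel, which makes the objective nonconcave. Chen, Xie, Wang, Yuan, Ren and Qin [2] replaced the kernel by a mixture of Gaussians with different centers and widths, and maximized the resulting criterion by a fixed-point algorithm (FP-MMKCC). Extending the single-kernel analysis of [3], their Theorems 1 and 2 show that the iteration is a contraction on an $\ell_1$ ball when the bandwidth is large. The required bandwidth grows without bound with a single outlying target. Nothing is asserted at smaller bandwidths or outside the ball.

Several related results are known. For modal regression, which uses the single-kernel iteration, the objective values are monotone and converge [4], [5]. For zero-centered kernels, [6, Prop. 2] states monotone convergence to a stationary point, without a rate or a uniqueness condition. For mean shift, the Łojasiewicz inequality gives convergence of the iterates, with a linear rate if the limit is nondegenerate [7]. Wang [8], followed by [9], [10], used Ax's theorem to prove that Gaussian mixtures have finitely many critical points. Unimodality for all mixing weights was studied for two univariate Gaussians in [11], [12], for general univariate families in [13], and for two multivariate Gaussians in [14].

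In the present work, we remove the large-bandwidth hypothesis from linear convergence (Theorem 1). We then characterize uniqueness for regression with any number of parameters and samples (Theorem 2), and prove global contraction down to a sharp threshold (Theorem 3). A local version weakens the hypothesis of [2] and tolerates arbitrarily large outlying targets (Corollary 2).

Section II presents the algorithm and four properties. Sections III, IV and V treat convergence, uniqueness and the critical bandwidth, and Section VI concludes.

## II. THE FIXED-POINT ALGORITHM UNDER MMKCC

### A. Definitions

Let $(h_j,t_j)$, $j=1,\dots,N$, be samples with row vectors $h_j\in\mathbb R^L$, and let $\kappa_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. The kernel and the objective are
$$K(e)=\sum_{i=1}^m\lambda_i\kappa_{\mu_i\sigma}(e-c_i),\qquad J(\beta)=\frac1N\sum_{j=1}^N\nu_jK(t_j-h_j\beta)-\gamma\|\beta\|_2^2,$$
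where $\lambda_i,\mu_i,\sigma,\nu_j>0$ and $\gamma\ge0$ stay fixed during the iteration. In [2] all $\nu_j=1$; integer $\nu_j$ describe repeated samples. We assume that $\gamma>0$ or that the $h_j$ span $\mathbb R^L$, since otherwise the algorithm is undefined.

Each pair $a=(j,i)$ gives a *data row* $(x_a,y_a)$ with weight $w_a$ and residual $r_a$:
$$x_a=\frac{h_j^T}{\mu_i},\quad y_a=\frac{t_j-c_i}{\mu_i},\quad w_a=\frac{\nu_j\lambda_i}{\mu_i},\quad r_a(\beta)=y_a-x_a^T\beta.$$
Put $\eta=2\sqrt{2\pi}N\gamma\sigma^3$ and $P_a(\beta)=w_ae^{-r_a(\beta)^2/2\sigma^2}$. Then
$$F(\beta):=\sqrt{2\pi}N\sigma^3J(\beta)=\sigma^2\sum_aP_a(\beta)-\frac\eta2\|\beta\|_2^2.$$
Our statements about $F$ hold for arbitrary positive $w_a$.

For a positive vector $p$, let $b(p)$ minimize $Q_p(\beta)=\frac12\sum_ap_ar_a(\beta)^2+\frac\eta2\|\beta\|_2^2$, and set
$$A(p)=\sum_ap_ax_ax_a^T+\eta I,\qquad C(p)=\sum_ap_a\,r_a(b(p))^2\,x_ax_a^T.$$
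The FP-MMKCC update [2, Eq. (18)] is
$$\beta_{k+1}=f(\beta_k),\qquad f=b\circ P.$$
Differentiation gives
$$\nabla F(\beta)=A(P(\beta))\,(f(\beta)-\beta),\qquad \frac{\partial b}{\partial p_a}=r_a(b(p))\,A(p)^{-1}x_a.\tag{1}$$
Thus the fixed points of $f$ are the critical points of $F$. At a fixed point $\beta$, with $A$ and $C$ evaluated at $P(\beta)$,
$$\nabla^2F=\sigma^{-2}C-A,\qquad Df=\sigma^{-2}A^{-1}C.\tag{2}$$

When $\gamma>0$, we append $L$ *ridge rows*, with $x_a$ a coordinate vector, $y_a=0$ and $p_a=\eta$. Then $b(p)$ is the weighted least squares solution for all the rows. Unless stated otherwise, sums over $a$ run over data rows only.

In any finite family of rows, a *circuit* is a set $\Gamma$ of at least two rows whose vectors $x_a$ are minimally linearly dependent. In particular, $|\Gamma|\le L+1$. If $\sum_\Gamma\alpha_ax_a=0$ is the dependence, then $\sum_\Gamma\alpha_ar_a(\beta)$ does not depend on $\beta$. Dividing this constant by $\alpha_a$ gives the *deleted residual* $d_a$. It is the residual of row $a$ when the other rows of $\Gamma$ are fitted exactly. We call $\Gamma$ *inconsistent* if the constant is nonzero. In that case
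$$\sum_\Gamma x_a/d_a=0,\qquad \sum_\Gamma r_a(\beta)/d_a=1\quad\text{for all }\beta.\tag{3}$$

### B. Properties

The first two properties are standard; see [15] and [4], [5], respectively.

**Property 1:** All vectors $b(p)$ lie in a compact polytope $\Omega$ that is independent of $p$ and $\sigma$.

*Proof:* For a set $S$ of $L$ independent rows, ridge rows included, let $X_S$ be their matrix and $\beta_S$ their exact fit. By Cramer's rule and the Cauchy–Binet formula, $b(p)$ is the average of the $\beta_S$ with weights $(\det X_S)^2\prod_{a\in S}p_a$. ∎

**Property 2:** With $A=A(P(\beta))$,
$$F(f(\beta))-F(\beta)\ge\tfrac12(f(\beta)-\beta)^TA(f(\beta)-\beta)=\tfrac12\nabla F(\beta)^TA^{-1}\nabla F(\beta).\tag{4}$$
On every nonempty closed set $B$ with $f(B)\subset B$, the function $F$ attains its maximum at a fixed point.

*Proof:* Convexity of the exponential gives $F(\beta')-F(\beta)\ge Q_p(\beta)-Q_p(\beta')$ for $p=P(\beta)$. Taking $\beta'=b(p)$ proves (4). By (4) and Property 1, a maximizer on the compact set $B\cap\Omega$ is a maximizer on $B$ and is fixed. ∎

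The next property reduces a matrix inequality for the whole data set to inequalities on circuits.

**Property 3:** For a finite family of rows, let $p>0$ and $r_a=r_a(\beta)$ satisfy $\sum p_ar_ax_a=0$, summed over the family. Let $E_a$ be real numbers with $E_a\ge0$ whenever $r_a=0$. Suppose that every inconsistent circuit $\Gamma$ on which all $\theta_a:=r_a/d_a$ are positive satisfies
$$\sum_\Gamma\frac{E_a}{\theta_a}z_a^2\ge0\quad\text{whenever}\quad\sum_\Gamma z_a=0.\tag{5}$$
Then $\sum p_aE_ax_ax_a^T\succeq0$.

*Proof:* The vector $p$ lies in the pointed polyhedral cone $\{q\ge0:\sum q_ar_ax_a=0\}$. By linearity, it suffices to prove the conclusion with $p$ replaced by a generator $q$ of an extreme ray. On the support $\Gamma$ of $q$, the vectors $r_ax_a$ are minimally dependent, because a second dependence would let us perturb $q$ in both directions.

If $\Gamma=\{a\}$, then $x_a=0$ or $r_a=0$, so $q_aE_ax_ax_a^T\succeq0$. Otherwise all $r_a$ are nonzero on $\Gamma$, and $\Gamma$ is a circuit with dependence $\alpha_a=q_ar_a$. Scale $q$ so that $\sum q_ar_a^2=1$. Then $\Gamma$ is inconsistent, $d_a=1/(q_ar_a)$ and $\theta_a=q_ar_a^2>0$. For $v\in\mathbb R^L$, the numbers $z_a=x_a^Tv/d_a$ sum to zero, and $z_a^2/\theta_a=q_a(x_a^Tv)^2$. Now apply (5). ∎

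The last property turns a matrix inequality into a distance estimate. Comparing a Hessian with that of the entropy, as its proof does, is the idea of relative smoothness [16].

**Property 4:** Suppose that $C(p)\preceq\alpha\sigma^2A(p)$ on a convex set $\mathcal P$ of positive vectors. Let $\beta^*$ be a fixed point and put $\|v\|_*^2=v^TA(P(\beta^*))v$. If $P(\beta),P(\beta^*)\in\mathcal P$, then
$$\|f(\beta)-\beta^*\|_*^2\le\alpha\Big(\|\beta-\beta^*\|_*^2-2\big[F(\beta^*)-F(\beta)\big]\Big).\tag{6}$$

*Proof:* Let $p=P(\beta)$, $q=P(\beta^*)$, $p^\tau=p+\tau(q-p)$ and $\phi(\tau)=\min Q_{p^\tau}$. Evaluate $A$ and $C$ at $p^\tau$, and $r_a$ at $b(p^\tau)$. By (1),
$$\phi'=\tfrac12\sum_a(q_a-p_a)r_a^2,\qquad -\phi''=g^TA^{-1}g,\qquad g=\sum_a(q_a-p_a)r_ax_a.$$
Put $M(\tau)=\sum_a(q_a-p_a)^2/p_a^\tau$. The Cauchy–Schwarz inequality gives
$$(v^Tg)^2\le M\,v^TCv\le\alpha\sigma^2M\,v^TAv.$$
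Taking $v=A^{-1}g$ yields $-\phi''\le\alpha\sigma^2M$. Integrating against $1-\tau$ over $[0,1]$, we obtain
$$\phi(0)+\phi'(0)-\phi(1)\le\alpha\sigma^2\sum_a\Big(q_a\log\frac{q_a}{p_a}-q_a+p_a\Big).$$
The left side is $Q_q(f(\beta))-Q_q(\beta^*)$. By the definitions of $P$ and $F$, the right side is $\alpha[Q_q(\beta)-Q_q(\beta^*)+F(\beta)-F(\beta^*)]$. Since $Q_q(\cdot)-Q_q(\beta^*)=\frac12\|\cdot-\beta^*\|_*^2$, this is (6). ∎

## III. CONVERGENCE AT EVERY BANDWIDTH

We use two published results.

- A set definable in the real field with exponentiation is finite or contains a nonconstant real-analytic arc. This follows from o-minimality and analytic cell decomposition [17], [18].
- If real-analytic functions $\zeta_1,\dots,\zeta_n$ on an interval, $n\ge1$, are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(\zeta_1,\dots,\zeta_n,e^{\zeta_1},\dots,e^{\zeta_n})$ has transcendence degree at least $n+1$ over $\mathbb C$. This is Ax's theorem [19], in the form of [9, Prop. 3.5].

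**Theorem 1:** Fix the data and all parameters other than $\sigma$.

1. For every $\sigma>0$, there are finitely many fixed points, and the iterates converge to one of them from every $\beta_0\in\mathbb R^L$.
2. For all but finitely many $\sigma>0$, the Hessian of $F$ is nonsingular at every fixed point. At each such bandwidth there is $\rho<1$ such that every orbit satisfies $\|\beta_k-\beta_\infty\|_2=O(\rho^k)$, where $\beta_\infty$ is its limit. Moreover, the stopping rule $|J(\beta_k)-J(\beta_{k-1})|<\xi$ of [2] is met within $O(\log(1/\xi))$ iterations as $\xi\to0$, uniformly in $\beta_0$.

*Proof:* We first apply the argument of [8]–[10], allowing the bandwidth to vary. Let $(\beta(\tau),\sigma(\tau))$ be a nonconstant analytic arc such that $\beta(\tau)$ is a fixed point at bandwidth $\sigma(\tau)$. Along it, put $\zeta_a=-r_a(\beta)^2/2\sigma^2$ and $p_a=w_ae^{\zeta_a}$. Let $\mathbb F$ be the field generated over $\mathbb C$ by the functions $p_a$.

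We claim that the function $\sigma$ is transcendental over $\mathbb F$. Choose a maximal subfamily $\zeta_1,\dots,\zeta_n$ that is $\mathbb Q$-independent modulo constants. A positive power of each $p_a$ lies in $\mathbb C(e^{\zeta_1},\dots,e^{\zeta_n})$, so $\mathbb F$ has transcendence degree at most $n$. If $\sigma$ were algebraic over $\mathbb F$, the same bound would hold for $\mathbb F(\sigma)$. This field contains every $\zeta_a$, because $\beta=b(p)$ is rational in $(p,\sigma)$. Ax's theorem would force $n=0$. Then $p$ would be constant and $\mathbb F=\mathbb C$, so $\sigma$ and $\beta$ would be constant too. This contradiction proves the claim.

In particular, $\sigma$ is not constant on any such arc. The definable set of fixed points at a given bandwidth is therefore finite.

Next, consider
$$G(p,\sigma)=(\det A)^{2L}\det(\sigma^2A-C).$$
This is a polynomial in $(p,\sigma)$, since $(\det A)\,b(p)$ is polynomial. By (2), it vanishes at degenerate fixed points. Let $R=\max_a\max_\Omega|r_a|$. Then $C\preceq R^2A$, so $G(p,\sigma)>0$ for all $p>0$ and $\sigma>R$. Along an arc of degenerate fixed points, $G(p(\tau),\cdot)$ would thus be a nonzero polynomial over $\mathbb F$ with root $\sigma$, contrary to the claim. Hence the definable set of degenerate pairs $(\beta,\sigma)$ is finite.

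Now fix any $\sigma$. We have $\beta_k\in\Omega$ for $k\ge1$, and on $\Omega$ the eigenvalues of $A(P(\beta))$ lie between positive constants. By (4), the steps tend to zero, so every limit point is fixed. A bounded sequence with vanishing steps and finitely many limit points converges. This proves part 1.

Finally, let all fixed points be nondegenerate, and let $\mathcal V$ be the set of their $F$-values. Near a fixed point $\beta^*$,
$$|F(\beta)-F(\beta^*)|=O(\|\beta-\beta^*\|_2^2)=O(\|\nabla F(\beta)\|_2^2).$$
On the rest of $\Omega$, the gradient is bounded away from zero. So (4) gives $\epsilon\in(0,1)$ with
$$F(f(\beta))-F(\beta)\ge\epsilon\operatorname{dist}(F(\beta),\mathcal V),\qquad\beta\in\Omega.\tag{7}$$
For large $k$, the distance in (7) at $\beta_k$ equals $F(\beta_\infty)-F(\beta_k)$, so it shrinks by at least the factor $1-\epsilon$ per step. By (4), the steps are $O(\rho^k)$ with $\rho=\sqrt{1-\epsilon}$. Summing them gives the rate.

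For the stopping rule, let $\xi'=\sqrt{2\pi}N\sigma^3\xi$. Split $F(\Omega)$ into at most $2|\mathcal V|$ intervals on which $\operatorname{dist}(\cdot,\mathcal V)$ is affine. The monotone sequence $F(\beta_k)$ passes through each interval at most once. Within an interval, (7) multiplies the distance at every step by at least $1+\epsilon$, or at every step by at most $1-\epsilon$. Hence only $O(\log(1/\xi))$ iterates have distance at least $\xi'$. Also, at most two gains of size at least $\xi'$ can start at distance less than $\xi'$ from a given element of $\mathcal V$. Neither count depends on $\beta_0$. ∎

*Remark 1:* Call a fixed point *attracting* if it attracts one of its neighborhoods. Its basin is then open. By Theorem 1 and the connectedness of $\mathbb R^L$, if all fixed points are attracting, there is only one. By (2), a fixed point with negative definite Hessian is attracting, since $Df$ then has its spectrum in $[0,1)$.

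*Remark 2:* Exceptional bandwidths do occur. Take $L=m=1$, $\mu_1=1$, $c_1=\gamma=0$ and the equally weighted samples $(1,\pm1)$. Then $f(\beta)=\tanh(\beta/\sigma^2)$. At $\sigma=1$, every nonzero orbit has $\beta_{k+1}^{-2}-\beta_k^{-2}\to2/3$, so it converges sublinearly.

## IV. UNIQUENESS OF THE FIXED POINT

By Theorem 1 and Property 2, the algorithm reaches one and the same global maximizer from every initial vector exactly when the fixed point is unique. In this section $\gamma=0$, and we assume $K''\ne0$ wherever $K'=0$. By Theorem 1 with $N=L=1$, this excludes only finitely many bandwidths.

If $K$ has a single critical point $c^*$, define
$$\psi(r)=-\frac{K'(c^*+r)}r,\qquad E(r)=\frac{rK''(c^*+r)}{K'(c^*+r)}=1+\frac{r\psi'(r)}{\psi(r)}.$$
Both functions extend analytically to $r=0$, with $\psi>0$ everywhere and $E(0)=1$.

**Theorem 2:** The following statements are equivalent.

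(a) The fixed point is unique for all positive sample weights $\nu$.

(b) The fixed point is unique for all positive integer sample weights $\nu$.

(c) The kernel has a single critical point $c^*$, and every inconsistent circuit $\Gamma$ of the rows $(h_j^T,t_j-c^*)$ satisfies
$$\sum_{j\in\Gamma}\frac{E(\theta_jd_j)}{\theta_j}z_j^2\ge0\quad\text{whenever}\quad\theta_j>0,\ \ \sum_\Gamma\theta_j=1,\ \ \sum_\Gamma z_j=0.\tag{8}$$

*Proof:* Clearly (a) implies (b). When $K$ has a single critical point, put $r_j=t_j-c^*-h_j\beta$ and $p_j=\nu_j\psi(r_j)$. Then
$$N\nabla J=\sum_jp_jr_jh_j^T,\qquad -N\nabla^2J=\sum_jp_jE(r_j)h_j^Th_j.\tag{9}$$

*(b) implies (c).* Suppose that (c) fails. It suffices to find $\nu\ge0$ for which $J$ has a nondegenerate critical point that is not a local maximum. By the implicit function theorem, such a point persists for nearby positive rational weights. The global maximizer is then a second fixed point, and clearing denominators contradicts (b).

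If $K$ has several critical points, one of them is a nondegenerate minimum $e_0$. Give weight one to $L$ independent samples and zero to the rest. The vector $\beta$ at which these $L$ errors equal $e_0$ is a nondegenerate minimum of $J$.

Otherwise, the form in (8) takes a negative value for some $\Gamma$ and $\theta$. Its determinant on the hyperplane $\sum z_j=0$ is analytic on the open simplex of $\theta$. Near a vertex of the simplex, all coefficients but one tend to $+\infty$ and the remaining one stays bounded, so the form is positive definite there. Thus the determinant is not identically zero. After a small change of $\theta$, the form is nondegenerate and still takes a negative value.

Choose a set $S$ of samples that completes $|\Gamma|-1$ members of $\Gamma$ to a basis. The map
$$v\mapsto\big((z_j=h_jv/d_j)_{j\in\Gamma},\ (h_sv)_{s\in S}\big)$$
is an isomorphism from $\mathbb R^L$ onto $\{\sum z_j=0\}\times\mathbb R^S$. By (3), there is therefore a $\beta$ with $r_j=\theta_jd_j$ on $\Gamma$ and $r_s=0$ on $S$. Choose $\nu$ so that $p_j=1/(\theta_jd_j^2)$ on $\Gamma$, $p_s=1$ on $S$, and $p_j=0$ elsewhere. Equations (3) and (9) give $\nabla J(\beta)=0$ and
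$$-Nv^T\nabla^2J(\beta)v=\sum_\Gamma\frac{E(\theta_jd_j)}{\theta_j}z_j^2+\sum_S(h_sv)^2.$$
So $\beta$ is the required critical point.

*(c) implies (a).* Property 3 and (9) show that $\nabla^2J\preceq0$ at every fixed point, for every $\nu$. To handle singular Hessians, we parametrize the fixed points by weights, in the spirit of [14].

For $p\in(0,\infty)^N$, let $\tilde b(p)$ be the weighted least squares solution for the rows $(h_j^T,t_j-c^*)$. Put
$$\tilde A=\sum_jp_jh_j^Th_j,\qquad W_j(p)=\frac{p_j}{\psi(r_j(\tilde b(p)))}.$$
By (9), $\tilde b$ maps the fiber $W^{-1}(\nu)$ bijectively onto the fixed points for the weights $\nu$. By Theorem 1, every fiber is finite. The derivative formula in (1) gives
$$\frac{\partial\log W_j}{\partial\log p_l}=\delta_{jl}+\frac{\psi'(r_j)}{\psi(r_j)}\,h_j\tilde A^{-1}h_l^T\,p_lr_l.$$
Since $\det(I+UV)=\det(I+VU)$, this matrix has determinant
$$\det\Big(\tilde A^{-1}\sum_jp_jE(r_j)h_j^Th_j\Big)\ge0.$$
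Equality holds exactly when the Hessian at the corresponding fixed point is singular. Hence, if $\nu$ is a regular value of $W$, all its fixed points have negative definite Hessians. By Remark 1, its fiber is a single point.

The map $W$ is also open. This is the Jacobian criterion of [20], which we verify directly. Let $B$ be a small closed ball about $p$ that contains no other point of its fiber. The determinant of $DW$ cannot vanish on an open set, since the constant rank theorem would then give an infinite fiber. By the inverse function theorem and Sard's theorem, there are thus regular values arbitrarily near $W(p)$ with a preimage in $B$. All their preimages have positive Jacobian. The Brouwer degree of $W$ on $B$ is constant near $W(p)$, and it is therefore positive there. So $W(B)$ is a neighborhood of $W(p)$.

If a fiber had two points, every nearby regular value would now have two preimages. This is impossible, so (a) holds. ∎

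## V. DETERMINATION OF THE CRITICAL BANDWIDTH

We return to $\gamma\ge0$ and to the rows $(x_a,y_a)$, including the ridge rows if $\gamma>0$. Within a circuit, put $\bar d_a=|d_a|$ for data rows and $\bar d_a=0$ for ridge rows. Define
$$\sigma_c^2=\max_\Gamma\ \max_{a\ne a'\in\Gamma}\ \max_{0\le\theta\le1}\ \theta(1-\theta)\big[\theta\bar d_a^2+(1-\theta)\bar d_{a'}^2\big].\tag{10}$$
Let $D$ be the largest $\bar d_a$ over all circuits. Empty maxima are zero. Taking $\theta=2/3$ for the lower bound and using $\theta(1-\theta)\le1/4$ for the upper bound, we get
$$2D/\sqrt{27}\le\sigma_c\le D/2.\tag{11}$$
The constants do not depend on $N$, $L$ or $m$.

**Theorem 3:**

1. If $\sigma\ge\sigma_c$, then for all positive $w_a$ the global maximizer $\beta^*$ is the only fixed point in $\mathbb R^L$. For every $\beta_0\in\mathbb R^L$ and $k\ge0$,
$$\|\beta_{k+1}-\beta^*\|_*\le\frac{\sigma_c}{\sigma}\|\beta_k-\beta^*\|_*,\qquad F(\beta^*)-F(\beta_k)\le\frac{\|\beta_0-\beta^*\|_*^2}{2(k+1)}.\tag{12}$$
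2. If $\gamma=0$ and $\sigma<\sigma_c$, there are positive integer weights $w_a$ for which the same rows have at least two fixed points.

*Proof:* We first show that
$$C(p)\preceq\sigma_c^2A(p)\quad\text{for all }p>0.\tag{13}$$
Apply Property 3 to all rows at $\beta=b(p)$, with $E_a=\sigma_c^2-r_a^2$ for data rows and $E_a=\sigma_c^2$ for ridge rows. Its conclusion is (13), so we only need to check (5). There, $E_a=\sigma_c^2-\theta_a^2\bar d_a^2$ and $\sum_\Gamma\theta_a=1$.

Inequality (5) is clear if all $E_a\ge0$. Otherwise, label the rows so that $E_1=-s\theta_1$ with $s>0$. For each $a\ne1$ in $\Gamma$, (10) gives
$$\frac{\sigma_c^2}{\theta_1}+\frac{\sigma_c^2}{1-\theta_1}\ge\theta_1\bar d_1^2+(1-\theta_1)\bar d_a^2.$$
Together with $\theta_a\le1-\theta_1$, this implies
$$E_a\ge\sigma_c^2-(1-\theta_1)^2\bar d_a^2\ge s(1-\theta_1).$$
If $\sum_\Gamma z_a=0$, the Cauchy–Schwarz inequality now yields
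$$\sum_{a\ne1}\frac{E_a}{\theta_a}z_a^2\ge s\Big(\sum_{a\ne1}\theta_a\Big)\sum_{a\ne1}\frac{z_a^2}{\theta_a}\ge sz_1^2=-\frac{E_1}{\theta_1}z_1^2.$$
This proves (5), and hence (13).

Let $\sigma\ge\sigma_c$ and let $\beta^*$ be any global maximizer. By (13), inequality (6) holds on all of $\mathbb R^L$, both with $\alpha=\sigma_c^2/\sigma^2$ and with $\alpha=1$. The first choice gives the first bound in (12). Summing along the orbit with the second choice, and using the monotonicity of $F(\beta_k)$, gives the second bound.

Substituting a fixed point for $\beta$ in (6) with $\alpha=1$ shows that every fixed point is a global maximizer. By (12), each fixed point therefore has arbitrarily small invariant neighborhoods. By Theorem 1 it is attracting, and Remark 1 gives uniqueness.

For part 2, regard the rows as samples for the single kernel $\kappa_\sigma$, for which $E(r)=1-r^2/\sigma^2$. Choose $\Gamma,a,a',\theta$ attaining (10). Set $z_a=1$, $z_{a'}=-1$, and all other entries to zero. As $(\theta_a,\theta_{a'})\to(\theta,1-\theta)$ within the open simplex, the form in (8) tends to
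$$\frac{1-\sigma_c^2/\sigma^2}{\theta(1-\theta)}<0.$$
Theorem 2 supplies the required weights. ∎

*Remark 3:* For $L=1$ and two rows, (10) recovers the classical condition for two-component normal mixtures [11], [12]. In the example of Remark 2, $\sigma_c=1$.

The weights in part 2 are obtained by repeating samples when $m=1$, and by choosing $\lambda$ when $N=1$. In general they need not have the product form $\nu_j\lambda_i/\mu_i$. For a prescribed multi-kernel, $\sigma\ge\sigma_c$ is therefore sufficient, and Theorem 2 is the exact condition. For equal widths, Theorem 2 gives an explicit bound that is sharp within a factor $\sqrt{31}/2<2.8$ on every data set.

**Corollary 1:** Let $\gamma=0$ and $\mu_i=1$ for all $i$. Put $\Delta=\max c_i-\min c_i$. Let $D_1$ be the largest $|d_j|$ over the circuits of the $m$ separate families $(h_j^T,t_j-c_i)_{j\le N}$, and put $\bar\sigma^2=D_1^2+\Delta^2/4$. If $\sigma>\bar\sigma$, the fixed point is unique for all positive $\lambda$ and $\nu$. If $\sigma<2\bar\sigma/\sqrt{31}$, uniqueness fails for some positive $\lambda$ and positive integer $\nu$.

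*Proof:* Let $\sigma>\bar\sigma$. The quantity $\sigma^4(\log K)''(e)+\sigma^2$ is the variance of the centers under weights proportional to $\lambda_i\kappa_\sigma(e-c_i)$, so it lies in $[0,\Delta^2/4]$. Hence $K$ has a single critical point $c^*\in[\min c_i,\max c_i]$, which is nondegenerate, and $|(\log K)'(c^*+r)|\le|r|/\sigma^2$. It follows that
$$\sigma^4\frac{K''(c^*+r)}{K(c^*+r)}\le r^2+\frac{\Delta^2}4-\sigma^2.$$
Thus $E(r)>0$ for $|r|\le D_1$. Deleted residuals are affine in the center, so those in (8) satisfy $|d_j|\le D_1$. Therefore (8) holds.

If $\sigma<2\bar\sigma/\sqrt{31}$, then $\sigma<\Delta/2$ or $\sigma<2D_1/\sqrt{27}$. In the first case, split $\lambda$ equally between two extreme centers, so that $K$ has a nondegenerate minimum at their midpoint. In the second case, concentrate $\lambda$ on a center attaining $D_1$ and use (11). In both cases, the proofs of Theorems 2 and 3 give a nondegenerate critical point that is not a local maximum. It persists when $\lambda$ is made positive and $\nu$ positive rational, and the global maximizer is a second fixed point. ∎

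The global thresholds can be large when there are gross outliers or nearly dependent samples. For such data, Property 4 can be applied on a ball, with the actual weights and any $\gamma\ge0$. For $B=\{\|\beta\|_1\le\delta\}$, put
$$u_a=|y_a|+\delta\|x_a\|_\infty,\qquad l_a=\max\{|y_a|-\delta\|x_a\|_\infty,\,0\},$$
$$p_a^-=w_ae^{-u_a^2/2\sigma^2},\qquad p_a^+=w_ae^{-l_a^2/2\sigma^2},\qquad\Lambda=\lambda_{\min}(A(p^-)).$$

**Corollary 2:** Suppose that, for some $\alpha<1$,
$$\sqrt L\sum_ap_a^+|y_a|\,\|x_a\|_2\le\delta\Lambda,\qquad\sum_ap_a^+u_a^2\|x_a\|_2^2\le\alpha\sigma^2\Lambda.\tag{14}$$
Then $f(B)\subset B$, the ball contains exactly one fixed point $\beta^*$, and $\|f(\beta)-\beta^*\|_*\le\sqrt\alpha\,\|\beta-\beta^*\|_*$ on $B$. The spectral radius of $Df(\beta^*)$ is at most $\alpha$.

*Proof:* The box $\mathcal P=\prod_a[p_a^-,p_a^+]$ contains $P(B)$, and $A(p)\succeq\Lambda I$ on it. For $p\in\mathcal P$, the first inequality gives $b(p)\in B$, so $|r_a(b(p))|\le u_a$. The second then gives $C(p)\preceq\alpha\sigma^2A(p)$. Take for $\beta^*$ a maximizer of $F$ on $B$, and apply Property 2, Property 4 and (2). ∎

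*Remark 4:* The hypotheses $\varphi(\sigma)\le\delta$ and $\psi(\sigma)\le\alpha$ of [2, Theorem 2], in the notation of that paper, imply (14). Here we read $\sqrt L$ for the dimension factor $\sqrt m$, and $|t_j-c_i|$ for $|t_j|$ in $\Theta$, as the proofs there require. Indeed, the sums in [2] dominate ours term by term, since $p_a^+\le w_a$ and $\|x\|_\infty\le\|x\|_2\le\|x\|_1$, and the denominator used there is at most $\Lambda$. As one target $t_j$ with $h_j\ne0$ tends to infinity, those sums diverge, whereas its contribution to the left sides of (14) tends to zero.

## VI. CONCLUSION

The FP-MMKCC iterates converge at every bandwidth, and linearly at all but finitely many. A bandwidth condition is needed for uniqueness of the limit. Without regularization, uniqueness under every sample weighting is decided exactly by sets of at most $L+1$ samples. Above the critical bandwidth (10), every iteration contracts toward the global maximizer by the factor $\sigma_c/\sigma$. As in the convergence theorem of [2], the kernel parameters are held fixed. Schemes that re-estimate them between iterations are not covered.
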